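# Active Learning for Decision Trees on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that decision trees can be learned from polylogarithmically many labels on **every dataset**, under **adversarial label noise**, once the thresholds of the target tree are slightly perturbed. Earlier guarantees required grid data and distinct features along each path, and both requirements are needed for worst-case thresholds. We prove that on any $n$ points, discarding an arbitrarily small constant fraction of the threshold choices leaves a class of depth-$d$ trees with disagreement coefficient $O(\ln^{d-1}n)$, which is optimal. This gives an algorithm whose error is within a factor $1+\epsilon$ of the target's and which uses $O(\ln^d n\,\ln\ln n)$ labels when the other parameters are fixed. We also prove a lower bound of $\Omega(\ln^d n)$. Polylogarithmic bounds extend to arbitrary tree ensembles and to oblique splits.

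## 1 Introduction

An active learner receives unlabeled data and pays for each label it requests. For one threshold on a line, binary search reduces the cost from $n$ labels to about $\log_2 n$. A decision tree is built from thresholds, so one may hope that this saving survives.

Soltani Moakhar et al. (2026) showed that it does when the data form a full grid and no root-to-leaf path repeats a feature. For depth $d$, they bound the disagreement coefficient by $O(\ln^d n)$ and find a $(1+\epsilon)$-approximate tree with $O(\ln^{2d+2}n)$ labels, for fixed remaining parameters. They also show that the coefficient becomes polynomial in $n$ if either assumption is dropped, and they ask how the assumptions might be relaxed. Real features are correlated and real trees reuse them, so the question matters.

Both of their counterexamples use trees in which two thresholds almost coincide. We show that such fine tuning is the only obstacle, whatever the data look like.

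Let $S$ be any multiset of $n\ge16$ points in $[0,1]^D$. Let $\epsilon,\sigma\in(0,1]$ and $\delta\in(0,1/2]$. A random tree $h_w$ is **$\sigma$-smooth** if its shape, features and leaf labels are fixed, and its thresholds $w_t$ are independent, each uniform on some subinterval of $[0,1]$ of length $\sigma$. Features may repeat along a path.

An adversary chooses $S$, the tree and the intervals. It then sees $w$ and assigns arbitrary labels. The learner knows only $S$, $d$ and $\sigma$.

**Theorem 1.1.** *For every $S,d,\sigma,\delta$ there is a set $G$ of trees of depth at most $d$ with the following properties. Every $\sigma$-smooth tree of depth at most $d$ lies in $G$ with probability at least $1-\delta$, and the disagreement coefficient of $G$ on $S$ satisfies*
$$\theta(G)\le 2^{O(d^2)}D^d\left(\frac{\ln n}{\sigma\delta}\right)^{d-1}.$$

The set $G$ does not depend on the labels, and we can compete with all of it.

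**Theorem 1.2.** *For every labeling of $S$, with probability at least $1-\delta$, Algorithm 1 returns a tree of depth at most $d$ with error at most $(1+\epsilon)\min_{h\in G}\operatorname{err}(h)$. For fixed $d,D,\sigma,\delta$, it uses*
$$O\big(\ln^{d-1}n\cdot\ln\ln n\cdot(\ln n+\epsilon^{-2})\big)$$
*labels, with a constant independent of $S$.*

In particular, its error is at most $(1+\epsilon)\operatorname{err}(h_w)$ with probability at least $1-2\delta$. Some trees must be left out of the comparison. On points along a diagonal, a depth-two tree can isolate any one point, so competing with all trees takes $\Omega(n)$ labels.

The powers of $\ln n$ in both theorems are optimal.

**Theorem 1.3.** *Fix $D\ge d\ge2$. For all large $n$ there are a dataset of size $n$ and a $1$-smooth tree $h_w$ with $d$ splits such that:*

1. *every class $G$ with $\Pr[h_w\in G]\ge1/2$ has $\theta(G)=\Omega(\ln^{d-1}n)$;*
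2. *every learner that, against every adversary, has error at most $2\operatorname{err}(h_w)$ with probability at least $1/2$ needs $\Omega(\ln^d n)$ labels.*

A random forest or a boosted ensemble is a Boolean function of its splits, and our method covers all such functions. An *oblique* split tests the sign of $\langle w_t-\frac12\mathbf 1,(1,x)\rangle$, where $w_t\in[0,1]^{D+1}$. Smoothness now means that the Boolean function and the type of each split are fixed, and every real parameter is drawn independently as above.

**Theorem 1.4.** *For each class below and every $S$, there is a subclass $G$ that contains each $\sigma$-smooth member with probability at least $1-\delta$. Algorithm 1 competes with $G$ as in Theorem 1.2, with the following bounds.*

1. *For Boolean functions of $T$ axis-parallel splits, put $q=\min(T,D)$ and $A=(2T/(\sigma\delta))^{O(D^2)}$. Then $\theta(G)\le A\ln^{q-1}n$, and $A\ln^{q-1}n\,\ln\ln n\,(\ln n+\epsilon^{-2})$ labels suffice.*
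2. *For Boolean functions of $T$ oblique splits, put $p=T(D+1)$ and fix $p,\sigma,\delta$. Then $\theta(G)=O(\ln^{3p+1}n)$, and $O(\epsilon^{-2}\ln^{3p+3}n)$ labels suffice.*

Our contributions are thus:

- A tight bound on the disagreement coefficient of smooth trees, with no assumption on the data or on repeated features.
- Their label complexity under adversarial noise, up to a factor $\ln\ln n$ for fixed remaining parameters.
- Polylogarithmic label complexity for ensembles and oblique trees. For axis-parallel ensembles in fixed dimension, the cost is polynomial in the number of splits.

## 2 Related Works

**Active Learning of Decision Trees:** The closest work is Soltani Moakhar et al. (2026), whose problem formulation we adopt. They compete with every admissible tree on a grid. We compete with most trees on every dataset, so neither result contains the other. Balcan et al. (2010) obtain target-dependent exponential savings for trees under the uniform distribution. On arbitrary noiseless data, Black et al. (2025) treat stumps, and Black et al. (2026) treat trees in which every leaf has its own class. The latter note that binary labels can force $\Omega(n)$ queries.

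**Disagreement Coefficients:** Hanneke (2007a) introduced the coefficient. Its worst case over distributions is the star number (Hanneke and Yang, 2015), which is infinite for trees of depth two. Small bounds for such geometric classes have relied on the distribution, for example on smooth densities (Friedman, 2009), or on product densities and Gaussian mixtures (Wiener et al., 2015). The general agnostic algorithms of Price and Zhou (2023) and Hanneke (2025) compete with the whole class, so the $\Omega(n)$ example applies to them.

**Random Targets and Smoothed Analysis:** Freund et al. (1997) obtain exponential savings for random halfspaces with noiseless, nearly uniform data. Dasgupta (2004) shows that greedy querying approximates the optimal noiseless average cost, which may itself be large. Our perturbation model follows Spielman and Teng (2004). Kalai and Teng (2008) perturb a product distribution to make passive tree learning computationally efficient.

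**Multiplicative Error and Proof Ideas:** Multiplicative guarantees also appear in Ailon et al. (2014) and Tao (2025). Our algorithm borrows from Soltani Moakhar et al. the idea that stalled progress certifies a large error. Lemma 3.3 builds on three earlier ideas:

- small samples avoid the noise (Hanneke, 2007b);
- random samples control disagreement regions (Wiener et al., 2015);
- a consistent rule can err frequently only on a small set (Aden-Ali et al., 2024).

The main new ingredients are Lemmas 3.4 and 3.5.

## 3 Disagreement Coefficient on Arbitrary Data

### 3.1 Formal Definitions

Let $\mu$ be the uniform distribution on $S$, and let $y$ denote the labels. Write $\operatorname{err}(h)=\mu\{h\ne y\}$ and $\Delta(h,g)=\mu\{h\ne g\}$. The hypothesis class is $H$, and $V_H$ is its VC dimension.

**Definition 3.1 (Disagreement Coefficient).** For $G\subseteq H$, let $B_G(h,r)=\{g\in G:\Delta(h,g)\le r\}$. Let $\mathrm{DIS}(B)$ be the set of points of $S$ on which two members of $B$ differ. Then
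$$\theta(G)=\sup_{h\in G,\ r>0}\frac{\mu(\mathrm{DIS}(B_G(h,r)))}{r}.$$

We bound $\theta$ by using a labeled sample to draw a few regions that are likely to contain the leaves of the target.

**Definition 3.2 (Container Scheme).** A scheme has finitely many indices $i$. Each index has a label $b_i$, a family $\mathcal C_i$ of sets with VC dimension at most $V_i$ (where $V_i\ge1$), and a deterministic rule. Given a sample $R$ and the labels that a classifier $f$ assigns to it, the rule returns a *container* $C_i(R,f)\in\mathcal C_i$. Every sample point in the container must have label $b_i$. The *cost* of the scheme is $\Lambda=\sum_iV_i$.

The scheme *$(\beta,\kappa)$-covers* a random classifier $h_w$ if the following holds. There are an event $\Omega$ of probability at least $1-\beta$ and, for $w\in\Omega$ and $x\in S$, indices $i(w,x)$ with label $h_w(x)$, such that every fixed sample $R$ of at most $n$ points of $S$ satisfies
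$$\Pr_w\big[w\in\Omega\text{ and }x\notin C_{i(w,x)}(R,h_w)\text{ for some }x\in S\big]\le\kappa .$$

Note that $i(w,x)$ does not depend on $R$. Given a scheme, put
$$P_{i,m}(f,x)=\Pr_{R\sim\mu^m}[x\in C_i(R,f)].$$
Call $h\in H$ **regular** if, for every $x\in S$ and every $m\in\{1,2,4,\dots\}$ with $m\le n$, some index $i$ has $b_i=h(x)$ and $P_{i,m}(h,x)\ge1/2$. In all our upper bounds, $G$ is the set of regular classifiers.

For a power of two $r\in[1/n,1]$, define the *query region* $U(f,r)$ as follows. If $r>1/4$, it is $S$. Otherwise put $m=1/(4r)$ and
$$U(f,r)=\bigcup_iU_i,\qquad U_i=\{x\in S: f(x)\ne b_i,\ P_{i,m}(f,x)\ge1/4\}.$$
Computing this region requires no label queries.

**Lemma 3.3.** *For a scheme of cost $\Lambda$, there is $\Theta=O(\Lambda)$, with $\Theta\ge4$, such that:*

1. *if the scheme $(\beta,\kappa)$-covers $h_w\in H$, then $\Pr[h_w\notin G]\le\beta+2\kappa\log_2(2n)$;*
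2. *every $h\in G$ with $\Delta(h,f)\le r$ agrees with $f$ on $S\setminus U(f,r)$;*
3. *$\mu(U(f,r))\le\Theta r$ for every classifier $f$.*

*Consequently $\theta(G)\le2\Theta$.*

### 3.2 An Upper Bound for Smooth Trees

Let $h_w$ be any Boolean function of axis-parallel splits $\mathbb I(x_{j(t)}<w_t)$. A *term* prescribes the outcomes of $q\ge1$ distinct splits. The path to a leaf is an example.

Number these splits $1,\dots,q$. Where the prescribed outcome is 1, put $z_t(x)=x_{j(t)}$. Where it is 0, put $z_t(x)=1-x_{j(t)}$ and replace $w_t$ by $1-w_t$, which preserves smoothness. When a term is fixed, we also write $w$ for $(w_1,\dots,w_q)$. Define
$$B(v)=\{x: z_t(x)<v_t\text{ for all }t\le q\}.$$
Every point of $B(w)$ satisfies the term. Almost surely, every point of $S$ that satisfies the term lies in $B(w)$.

For a labeled sample $R$ and a label $b$, let
$$E=\{v\in[0,1]^q:\text{all points of }R\cap B(v)\text{ have label }b\}.$$
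This set is compact and downward closed, and it contains every $v\in[0,1]^q$ with a zero coordinate. For $u\ge0$, let
$$v(u)=\arg\max\Big\{\sum_tv_t:\ v\in E,\ v\le u\Big\},$$
with ties broken lexicographically. Inequalities between vectors are coordinatewise. In words, $v(u)$ moves the faces of $B(u)$ inward by the least total distance that expels all points of the wrong label.

The key fact is that, if $u$ is obtained by rounding $w$ up to a grid, this shrinking rarely cuts into $B(w)$.

**Lemma 3.4 (Shrinking Lemma).** *Let $h_w$ be $\sigma$-smooth. Fix a term with $q$ splits, a label $b$ and any finite sample $R$, and label $R$ by $h_w$. Let $1/\tau$ be a positive integer, and put $a(w)=\tau\lfloor w/\tau\rfloor$. Then*
$$\Pr\big[w\in E\text{ and }v(a(w)+\tau\mathbf 1)\not\ge w\big]\le 2^qq^2\tau/\sigma .$$

The bound does not depend on $R$, or even on its size. To see why, suppose that the optimum pulls some faces inside $B(w)$ by up to $s$. The other faces must then gain at least $s$ in total. Their gain is a monotone function of the first group's position, and it varies by at most $q\tau$ over the entire space. Such a function rarely changes at unit rate near a random point.

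The grid has about $\tau^{-q}$ cells, but because $E$ is downward closed, one container per diagonal of the grid is enough. This gives cost $O(\tau^{-(d-1)})$. Taking $\tau$ of order $1/\ln n$ yields Theorem 1.1.

### 3.3 Relaxing the Tree Structure

Lemma 3.4 holds for any way of combining the splits. Inside a small cube, a smooth ensemble typically depends on at most one threshold per feature. This gives the first part of Theorem 1.4. Oblique splits can also rotate, so they need a different scheme.

**Lemma 3.5.** *For Boolean functions of $T$ oblique splits and every $\kappa\in(0,1)$, there is a scheme that $(0,\kappa)$-covers every $1$-smooth member. Its cost is $O(NV_H\ln 2N)$, where $N=C_p\big(\kappa^{-2}\ln(2n/\kappa)\big)^p$ and $C_p$ depends only on $p=T(D+1)$.*

## 4 A Multiplicative-Error Algorithm

### 4.1 The Algorithm

The algorithm keeps a classifier $f$ and a scale $r$, and it queries only inside $U(f,r)$. If some candidate fits that region well, the scale is halved. Otherwise every candidate has error $\Omega(r)$, and one larger sample gives a multiplicative guarantee.

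Put $\delta'=\delta/\log_2(4n)$, and let $c$ be the constant in Fact A.1.

> **Fit$(f,r,\xi)$**
>
> 1. Let $U=U(f,r)$ and $\mathcal F=\{g\in H: g=f\text{ on }S\setminus U\}$. If $U$ is empty, return $f$ with $\hat e(f)=0$.
> 2. Query $\lceil c\,\Theta\,\xi^{-2}(V_H\ln\Theta+\ln(1/\delta'))\rceil$ independent uniform points of $U$.
> 3. Let $\hat e(g)$ be $\mu(U)$ times the fraction of these points that $g$ misclassifies. Return a minimizer of $\hat e$ over $\mathcal F$.
>
> **Algorithm 1**
>
> 1. Choose any $f\in H$.
> 2. For $r=1,\frac12,\frac14,\dots$, while $r\ge1/n$:
>    - Let $g=\text{Fit}(f,r,1/64)$.
>    - If $\hat e(g)>3r/64$, return $\text{Fit}(f,r,\epsilon/96)$.
>    - Otherwise set $f=g$.
> 3. Return $f$.

**Theorem 4.1.** *For any scheme and any labeling, with probability at least $1-\delta$, the output $\hat h\in H$ satisfies $\operatorname{err}(\hat h)\le(1+\epsilon)\operatorname{err}(h)$ for all $h\in G$. The number of queries is*
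$$O\Big(\Theta\Big(V_H\ln\Theta+\ln\frac{\ln n}{\delta}\Big)\big(\ln n+\epsilon^{-2}\big)\Big).$$

Theorem 1.2 follows by substituting $\Theta=O(\ln^{d-1}n)$.

### 4.2 Lower Bound

For Theorem 1.3, we place clusters on a lattice with $\Omega(\ln n)$ positions per axis and let their sizes grow geometrically along every axis. Most of the mass of a box anchored at the origin then lies in its outermost cluster. The adversary erases the other positive labels at little cost, and the learner has to find one cluster among $\Omega(\ln^dn)$.

### 4.3 Generalization to Arbitrary Distributions

Let the examples come from any distribution on $[0,1]^D\times\{0,1\}$ whose marginal on $[0,1]^D$ is fixed before $w$ is drawn. Draw a pool of $n=O((V_H+\ln(1/\delta))/\gamma^2)$ examples. By uniform convergence, with probability at least $1-\delta$, every tree has pool error within $\gamma/3$ of its true error.

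The unlabeled pool is independent of $w$, so Theorems 1.1 and 1.2 apply to it. With probability at least $1-3\delta$, the output has true error at most $(1+\epsilon)\operatorname{err}(h_w)+\gamma$. For fixed remaining parameters, this takes $O(\ln^d(1/\gamma)\ln\ln(1/\gamma))$ labels.

## 5 Conclusion

Exponential label savings for decision trees need no regularity in the data and no model of the noise. Perturbing the thresholds is enough, and the worst dataset then costs $\ln^dn$ labels up to a factor $\ln\ln n$. We have not removed that factor. We also do not claim that the joint dependence on $n$ and $\epsilon$, the constant $2^{O(d^2)}$, or the exponent for oblique splits is optimal.

## Appendix Outline

Appendix A states the known results we use. Appendix B proves the bound for trees, Appendix C analyzes the algorithm, and Appendix D proves the lower bounds. Appendix E treats ensembles and oblique splits.

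## A Standard Bounds

**Fact A.1** (Li et al., 2001; Har-Peled and Sharir, 2011). There is a universal constant $c$ with the following property. Let $\mathcal C$ have VC dimension at most $V$, where $V\ge1$. Let $\nu$ be a distribution on a finite set, and let $\xi,\alpha,\delta\in(0,1/2]$. With probability at least $1-\delta$, the empirical measure $\hat\nu$ of at least $\frac{c}{\xi^2\alpha}(V\ln\frac1\alpha+\ln\frac1\delta)$ independent draws satisfies
$$|\hat\nu(C)-\nu(C)|\le\xi\max(\nu(C),\alpha)\quad\text{for all }C\in\mathcal C.$$

**Fact A.2** (F. Riesz's rising sun inequality). If $\psi:\mathbb R\to[0,M]$ is nonincreasing, then the set of $t$ such that $\psi(t-s)-\psi(t)\ge s$ for some $s>0$ has Lebesgue measure at most $M$.

**Fact A.3** (VC dimensions).

- Unions of at most $N$ sets from a family of VC dimension $V\ge 1$ have VC dimension $O(NV\ln2N)$ (Blumer et al., 1989).
- Trees of depth $d$ have VC dimension $O(2^d(d+\ln D))$ (Leboeuf et al., 2020).
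- Functions of $T$ axis-parallel splits label $m$ points in at most $(D(m+1))^T2^{(T+1)^D}$ ways. Their VC dimension is therefore $O((T+1)^D+T\ln(2TD))$.
- Functions of $T$ oblique splits have VC dimension bounded in terms of $T$ and $D$, by Sauer's lemma.

**Fact A.4** (John's theorem). If $o+\mathcal E$ is the maximum-volume ellipsoid in a convex body $K\subset\mathbb R^k$, with center $o$, then $K\subseteq o+k\mathcal E$.

## B Disagreement Coefficient Proofs

**Proof of Lemma 3.3.**

*Part 1.* Fix $m$ and average the covering condition over $R\sim\mu^m$. By Fubini's theorem and Markov's inequality, the $w\in\Omega$ for which covering fails with probability more than $1/2$ over $R$ have total probability at most $2\kappa$. There are at most $\log_2(2n)$ values of $m$. Every remaining $w\in\Omega$ gives a regular classifier, as witnessed by the indices $i(w,x)$.

*Part 2.* We may assume $r\le1/4$. Suppose $h(x)\ne f(x)$. Regularity gives an index $i$ with $b_i=h(x)$ and $P_{i,m}(h,x)\ge1/2$. The classifiers $h$ and $f$ label $R$ differently with probability at most $mr=1/4$. Hence $P_{i,m}(f,x)\ge1/4$, and $x\in U_i$.

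*Part 3.* If $r>1/4$, then $\mu(S)\le4r$. Otherwise fix a nonempty $U_i$, and let $\mu_i$ be the uniform distribution on it. By the definition of $U_i$,
$$\mathbb E_R\,\mu_i(C_i(R,f))\ge1/4.\tag{1}$$
The container includes no sample point from $U_i$, since $f\ne b_i$ there.

Apply Fact A.1 with $\xi=1/2$ and $\alpha=\delta=1/16$. It gives a universal $c_1$ such that $c_1V_i$ or more draws from $\mu_i$ hit every member of $\mathcal C_i$ of $\mu_i$-measure at least $1/16$, with probability at least $15/16$.

Suppose $m\mu(U_i)\ge2c_1V_i+24$. By a Chernoff bound, $R$ has at least $c_1V_i$ points in $U_i$, except with probability at most $e^{-3}<1/16$. Given their number, these points are independent draws from $\mu_i$. The left side of (1) is then at most $3/16$, a contradiction. Thus $\mu(U_i)\le4r(2c_1V_i+24)$, and summing over $i$ proves Part 3.

Finally, let $h\in G$. For $r\in[1/n,1]$, round $r$ up to a power of two $r'$. Part 2 gives $\mathrm{DIS}(B_G(h,r))\subseteq U(h,r')$, which has measure at most $2\Theta r$. For $r<1/n$ the disagreement region is empty, and for $r>1$ the bound is trivial. ∎

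**Proof of Lemma 3.4.** Put $u=a(w)+\tau\mathbf 1$. Almost surely $w\le u\le\mathbf 1$.

Fix a nonempty $A\subseteq\{1,\dots,q\}$. Let $h^A$ be the classifier obtained from $h_w$ by forcing the splits in $A$ to the outcomes that the term prescribes. It does not depend on $w_A$. It equals $h_w$ at every $x$ with $z_t(x)<w_t$ for all $t\in A$.

For $\zeta\in\mathbb R^A$, call $v\in\mathbb R^q$ *feasible for $\zeta$* if

- $v_A=\zeta$;
- $w_t\le v_t\le u_t$ for all $t\notin A$;
- $h^A=b$ on $R\cap B(v)$.

Let $\Phi_A(\zeta)$ be the maximum of $\sum_{t\notin A}(v_t-w_t)$ over feasible $v$, or $0$ if there is none. Lowering $\zeta$ only removes points from the box. So $\Phi_A$ is nonincreasing in each coordinate, with values in $[0,q\tau]$. **The function $\Phi_A$ does not depend on $w_A$.** Moreover, if $0\le\zeta\le w_A$, the third feasibility condition is equivalent to $v\in E$.

Call $A$ *bad* if
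$$\Phi_A(w_A-s\mathbf 1)-\Phi_A(w_A)\ge s\quad\text{for some }s>0.$$
Condition on all thresholds outside $A$, including those outside the term. Then $\Phi_A$ is fixed, and $w_A$ is uniform on a cube of side $\sigma$.

Each point of this cube has the form $\zeta+t\mathbf 1$, with $\zeta$ on one of the $|A|$ lower facets, and this parametrization has Jacobian 1. By Fact A.2, on each such line the bad values of $t$ have measure at most $q\tau$. Therefore
$$\Pr[A\text{ is bad}]\le\frac{|A|\,\sigma^{|A|-1}\,q\tau}{\sigma^{|A|}}\le\frac{q^2\tau}{\sigma}.\tag{2}$$

Now suppose that $w\in E$ and that $v^*=v(u)$ does not satisfy $v^*\ge w$. Put
$$A=\{t:v^*_t<w_t\},\qquad s=\max_{t\in A}(w_t-v^*_t)>0.$$
Since $w$ is feasible for $w_A$, the value $\Phi_A(w_A)$ is attained by a vector in $E$ that is at most $u$. Also, $v^*$ is feasible for $v_A^*$. Using in turn the optimality of $v^*$, its feasibility, and monotonicity,
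$$\Phi_A(w_A)\le\sum_{t=1}^q(v_t^*-w_t)\le-s+\Phi_A(v_A^*)\le-s+\Phi_A(w_A-s\mathbf 1).$$
So $A$ is bad. Summing (2) over all nonempty $A$ proves the lemma. ∎

**Proof of Theorem 1.1.** A *diagonal* of the grid $\{0,\tau,\dots,1\}^q$ is a maximal sequence of grid points $a,a+\tau\mathbf 1,a+2\tau\mathbf 1,\dots$. Its first point has a zero coordinate, so there are at most $q(2/\tau)^{q-1}$ diagonals.

An index of our scheme consists of a label $b$, a length $1\le q\le d$, a sequence $z_1,\dots,z_q$ of features or reflected features, and a diagonal. Given a labeled sample, let $a^*$ be the last point of the diagonal that lies in $E$. It exists because the first point lies in $E$. The container is
$$B(a^*)\cup B\big(v(a^*+\tau\mathbf 1)\big).$$
All its sample points have label $b$. For fixed $z_1,\dots,z_q$, the boxes $B(v)$ have VC dimension at most $q$, so unions of two have VC dimension $O(q)$. The cost is therefore
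$$\Lambda=O\big(d^2(2D)^d(2/\tau)^{d-1}\big).$$

Consider a smooth tree. We may assume that it has at least one split. Assign to $x\in S$ the index given by the label of its leaf, the features on the path to that leaf, and the diagonal through $a(w)$.

For this leaf we have $w\in E$, and hence $a(w)\in E$. There are two cases:

- If $a^*\ne a(w)$, then $a^*\ge a(w)+\tau\mathbf 1\ge w$, so the first box contains $B(w)$.
- If $a^*=a(w)$, the second box contains $B(w)$ unless the event in Lemma 3.4 occurs.

A union bound over at most $2^d$ leaves shows that the scheme $(0,\kappa)$-covers the tree with $\kappa=4^dd^2\tau/\sigma$. Choose
$$1/\tau=\left\lceil\frac{2\cdot4^dd^2\log_2(2n)}{\sigma\delta}\right\rceil$$
and apply Lemma 3.3. ∎

## C Algorithm Proofs

**Proof of Theorem 4.1.** The loop makes at most $\log_2(2n)$ calls to Fit with $\xi=1/64$, and at most one further call. This gives the query bound.

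In a call, let $e(g)=\mu(U\cap\{g\ne y\})$. Apply Fact A.1 to the uniform distribution on $U$ with $\alpha=1/\Theta$, and use $\mu(U)\le\Theta r$. With probability at least $1-\delta$, every call satisfies
$$|\hat e(g)-e(g)|\le\xi\max(e(g),r)\quad\text{for all }g\in\mathcal F.\tag{3}$$
Assume this from now on. Note that $\operatorname{err}(g)-e(g)$ is the same nonnegative number for all $g\in\mathcal F$.

Fix $h\in G$. We claim that whenever the algorithm reaches scale $r$, one of the following holds:
$$\text{(i) }\ \Delta(f,h)\le r,\qquad\qquad\text{(ii) }\ \operatorname{err}(f)\le\operatorname{err}(h)-r/8.$$
At $r=1$, (i) holds. Consider an iteration that does not return. It has $\hat e(g)\le3r/64$, so (3) gives $e(g)\le r/16$.

- Under (ii), $\operatorname{err}(g)\le\operatorname{err}(f)+r/16\le\operatorname{err}(h)-r/16$. This is (ii) at scale $r/2$.
- Under (i), Lemma 3.3 gives $h\in\mathcal F$. If $\Delta(g,h)\le r/2$, then (i) persists. Otherwise $e(h)\ge\Delta(g,h)-e(g)>7r/16$. Hence $\operatorname{err}(g)<\operatorname{err}(h)-3r/8$, and (ii) holds at scale $r/2$.

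This proves the claim. If the loop ends without returning, then $r<1/n$. So $f$ either equals $h$ on $S$ or has smaller error.

Suppose instead that the algorithm returns at scale $r$. Every $g'\in\mathcal F$ had $\hat e(g')>3r/64$, so (3) gives $e(g')>r/32$. The final call uses the same $U$ and $\mathcal F$, and there (3) gives $|\hat e(g')-e(g')|\le(\epsilon/3)e(g')$. Its output satisfies
$$e(\hat h)\le\frac{1+\epsilon/3}{1-\epsilon/3}\min_{\mathcal F}e\le(1+\epsilon)\min_{\mathcal F}e .$$
Adding the common error outside $U$ gives $\operatorname{err}(\hat h)\le(1+\epsilon)\min_{\mathcal F}\operatorname{err}$. This minimum is at most $\operatorname{err}(h)$, because $h\in\mathcal F$ under (i) and $f\in\mathcal F$ under (ii). ∎

## D Lower Bound Proofs

**Proof of Theorem 1.3.** Use the first $d$ features and set the others to zero. Put $M=6d$ and $q=\lfloor(\log_Mn)/d\rfloor-1=\Omega(\ln n)$.

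For $a\in\{1,\dots,q\}^d$, write $|a|=\sum_ta_t$. Let cluster $a$ consist of $M^{|a|}$ copies of $(a-\mathbf 1)/q$. The clusters hold at most $(2M^q)^d\le n$ points in total. Fill the rest of the dataset with copies of $\mathbf 1$.

Let $h_w(x)=\mathbb I(x_t<w_t\text{ for all }t\le d)$, with $w$ uniform on $[0,1]^d$. Then $a=\lceil qw\rceil$ is uniform, and $h_w$ is positive exactly on the clusters $a'\le a$. Those other than $a$ have total size at most
$$M^{|a|}\big((1-1/M)^{-d}-1\big)\le M^{|a|}/5.\tag{4}$$

*Part 1.* The class $G$ realizes the labelings of at least half of the vectors $a$. Since $|a|$ takes at most $dq$ values, at least $q^{d-1}/(2d)\ge2$ of these vectors share a value $|a|=j$. By (4), their classifiers are within distance $2.4M^j/n$ of one another. Distinct vectors with the same sum are incomparable, so all their clusters lie in the disagreement region. Hence $\theta(G)\ge q^{d-1}/(5d)$.

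*Part 2.* The adversary labels cluster $a$ with 1 and everything else with 0. By (4), a successful output makes at most $0.4M^{|a|}$ mistakes. The labelings for $a\ne a'$ differ on $M^{|a|}+M^{|a'|}$ points, so no classifier succeeds for both.

Fix the coins of a learner that makes at most $Q$ queries, and answer 0 to every query. This run touches at most $Q$ clusters, and it is the true run for every other value of $a$. The learner therefore succeeds for at most $Q+1$ values of $a$. Averaging over its coins gives $Q\ge q^d/2-1$. ∎

## E Ensemble and Oblique Split Proofs

**Proof of Theorem 1.4, Part 1.** Partition $[0,1]^D$ into cubes of side $\rho$, where $1/\rho=\lceil2T^2/(\sigma\delta)\rceil$. Let $\Omega$ be the event that all pairs of thresholds differ by more than $\rho$. It fails with probability at most $T^2\rho/\sigma\le\delta/2$.

On $\Omega$, at most one split per feature is nonconstant on any given cube. So for each $x\in S$, lying in a cube $X$, we can choose a term with $q=\min(T,D)$ splits that $x$ satisfies and that determines $h_w$ within $X$. This choice depends only on $w$ and $x$.

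For each cube $X$, take a copy of the scheme in Appendix B with $d=q$. Apply it to $R\cap X$ and intersect its containers with $X$. Assign indices as in that proof, using the chosen term in place of the path to a leaf.

There are at most $2\rho^{-D}(2T)^q$ triples of a label, a cube and a term. Applying Lemma 3.4 to each shows that the scheme $(\delta/2,\kappa)$-covers $h_w$ with
$$\kappa=2\rho^{-D}(4T)^qq^2\tau/\sigma.$$
Take the smallest integer $1/\tau$ for which $\kappa\le\delta/(4\log_2(2n))$. The cost is
$$O\big(\rho^{-D}q^2(2D)^q(2/\tau)^{q-1}\big)\le(2T/(\sigma\delta))^{O(D^2)}\ln^{q-1}n.$$
Lemma 3.3, Theorem 4.1 and Fact A.3 finish the proof. ∎

For oblique splits we need an elementary fact about convex bodies.

**Lemma E.1.** *If $A\subseteq B\subset\mathbb R^k$ are convex bodies symmetric about the origin and $\operatorname{vol}A\ge\frac12\operatorname{vol}B$, then $B\subseteq2kA$.*

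*Proof.* Otherwise some linear functional $\ell$ has $\max_B\ell=1$ and $\alpha=\max_A|\ell|<1/(2k)$. Shrink $B\cap\{\ell\ge0\}$ by the factor $1-\alpha$ toward a maximizer of $\ell$. The image lies in $B\cap\{\ell\ge\alpha\}$. Doing the same on the other side gives
$$\operatorname{vol}A\le\big(1-(1-\alpha)^k\big)\operatorname{vol}B\le k\alpha\operatorname{vol}B<\tfrac12\operatorname{vol}B,$$
a contradiction. ∎

**Proof of Lemma 3.5.** Put $k=D+1$ and $\bar x=(1,x)$. Recenter the parameters, so that each $w_t$ is uniform on $[-\frac12,\frac12]^k$ and
$$h_w(x)=F\big(\operatorname{sign}\langle w_1,\bar x\rangle,\dots,\operatorname{sign}\langle w_T,\bar x\rangle\big),$$
with $\operatorname{sign}0=1$. Set
$$\gamma=\frac{\kappa}{6nT},\qquad J=k\log_2\frac k\gamma,\qquad\lambda=\frac{\kappa}{3p},\qquad\frac1\tau=\left\lceil\frac{6\cdot2^TkT^2J}{\kappa}\right\rceil.$$

*Construction.* Consider each Boolean function $F$ and each closed grid cube $Q=\prod_tQ_t$ of side $\tau$ in parameter space. Let $c_t$ be the lowest corner of $Q_t$. Then $|\langle v_t-c_t,\bar x\rangle|\le k\tau$ for all $v_t\in Q_t$.

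Call a sign pattern $\pi=(\pi_s)_{s\ne t}$ *pivotal for $t$* if $F$ depends on its $t$-th input when the other inputs equal $\pi$. Define
$$R^{\pm}_{t,\pi}=\{x\in R:\pi_s\langle c_s,\bar x\rangle>\mp2k\tau\text{ for all }s\ne t\},$$
and let $R_t^\pm$ be the union of these sets over pivotal $\pi$. A point of $R^-_{t,\pi}$ has pattern $\pi$ throughout $Q$. A sample point that has pattern $\pi$ anywhere in $Q$ lies in $R^+_{t,\pi}$.

The label of each $x\in R_t^-$ therefore dictates the outcome of split $t$ at $x$. Let $K_t$ be the closure of the convex set of $v_t\in Q_t$ that produce these outcomes. Skip the pair $(F,Q)$ if some $K_t$ has empty interior.

Let $o_t+\mathcal E_t$ be the ellipsoid of Fact A.4 for $K_t$. In affine coordinates that make it the unit ball, take the cubic lattice of spacing $\lambda/(4k^2)$. At most $(9k^3/\lambda)^k$ lattice points lie in $K_t$.

List every classifier $h_v$ such that each $v_t$ is a lattice point of $K_t$ and $h_v$ agrees with all sample labels. Over all $F$ and $Q$, the list has at most $2^{2^T}(9k^3/(\lambda\tau))^p\le N$ members.

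The scheme has two indices, $b=0$ and $b=1$. Container $b$ is the union of the sets $\{h_v=b\}$ over the list. Fact A.3 gives the stated cost.

*Three likely events.* Fix $R$. Let $F$ be the true function and $Q$ the cube containing $w$. For $Z\subseteq R$, define the symmetric convex set
$$M_t(Z)=\{u\in[-1,1]^k:|\langle u,\bar x\rangle|\le|\langle w_t,\bar x\rangle|\text{ for all }x\in Z\},$$
which is a version of the Macbeath region from convex geometry. We claim that the following hold together with probability at least $1-\kappa$:

- (a) $|\langle w_t,\bar x\rangle|\ge\gamma$ for all $t$ and all $x\in R$;
- (b) $\operatorname{vol}M_t(R^+_{t,\pi})\ge\frac12\operatorname{vol}M_t(R^-_{t,\pi})$ for all $t$ and all pivotal $\pi$;
- (c) $w_t\in\lambda o_t+(1-\lambda)K_t$ for all $t$.

Since the first coordinate of $\bar x$ is 1, (a) fails with probability at most $2\gamma nT=\kappa/3$.

For (b), fix $t$ and $\pi$, and condition on a value of $w_t$ that satisfies its part of (a). Every $M_t(Z)$ contains $[-\gamma/k,\gamma/k]^k$. So $\log_2\operatorname{vol}M_t(Z)$ lies in a fixed interval of length $J$.

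Pass from $R^-_{t,\pi}$ to $R^+_{t,\pi}$ by relaxing one constraint $s$ at a time. In step $s$, condition on all coordinates of the corners except the first coordinate $c_{s,1}$ of $c_s$. The drop in log-volume then has the form
$$\psi(\pi_sc_{s,1}-2k\tau)-\psi(\pi_sc_{s,1}+2k\tau),$$
where $\psi$ is nonincreasing and varies by at most $J$. The value $c_{s,1}$ is uniform on $1/\tau$ points spaced $\tau$ apart. By telescoping, the expected drop is at most $4kJ\tau$.

By Markov's inequality, the total drop exceeds 1 with probability at most $4kTJ\tau$. There are at most $T2^{T-1}$ pairs $(t,\pi)$. So the probability that (a) holds and (b) fails is at most $\kappa/3$.

For (c), condition on $Q$. The hyperplanes $\bar x^\perp$ with $x\in R_t^-$ cut $Q_t$ into fixed cells, and $K_t$ is the closure of the cell containing $w_t$. Given that cell, $w_t$ is uniform on it. So (c) fails with probability at most $T(1-(1-\lambda)^k)\le\kappa/3$.

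*Covering.* Assume (a), (b) and (c). By (c) and convexity, $w_t+\lambda\mathcal E_t\subseteq K_t$. Since $\mathcal E_t$ is symmetric, this implies $\lambda\mathcal E_t\subseteq M_t(R_t^-)$. Apply Lemma E.1 to (b) and intersect over $\pi$ to get
$$\lambda\mathcal E_t\subseteq M_t(R_t^-)\subseteq2k\,M_t(R_t^+).$$
Put $W_t=w_t+\frac{\lambda}{4k}\mathcal E_t\subseteq K_t$. For $v_t\in W_t$ and $x\in R_t^+$, we have $|\langle v_t-w_t,\bar x\rangle|\le\frac12|\langle w_t,\bar x\rangle|$. So $v_t$ and $w_t$ give the same outcome at $x$.

It follows that every $v\in\prod_tW_t$ has $h_v=h_w$ on $R$. Indeed, replace $w_t$ by $v_t$ for one $t$ at a time, staying inside $Q$. The label of $x\in R$ can change in step $t$ only if $x\in R_t^+$ and split $t$ changes its outcome at $x$. We have just ruled this out.

The lattice cube containing $w_t$ has diameter at most $\lambda/(4k)$ in the normalized coordinates, so its vertices lie in $W_t$. Hence every choice of one vertex for each $t$ gives a listed classifier.

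Now fix any $x\in S$. Since $w_t$ is a convex combination of these vertices, one of them gives the same outcome at $x$ as $w_t$. Choosing such a vertex for each $t$ yields a listed $h_v$ with $h_v(x)=h_w(x)$. Thus $x$ lies in container $h_w(x)$. ∎

**Proof of Theorem 1.4, Part 2.** A $\sigma$-smooth parameter vector has density at most $\sigma^{-p}$ with respect to the uniform one. Apply Lemma 3.5 with $\kappa=\sigma^p\delta/(2\log_2(2n))$. The resulting scheme $(0,\delta/(2\log_2(2n)))$-covers every $\sigma$-smooth member. Here $N=O(\ln^{3p}n)$, so the cost is $O(\ln^{3p+1}n)$. Lemma 3.3 and Theorem 4.1 give both bounds. ∎
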